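# SIMILARITY BASED PATTERN RECOGNITION – AN INVERSE THEOREM FOR FREQUENT DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two objects with $n$ binary attributes are drawn independently from two arbitrary distributions. We prove that if their Hamming distance takes some value with probability at least $C(\delta)/\sqrt n$, then it is identically equal to that value on a product set of measure at least $2^{-\delta n}$. Here $\delta>0$ is arbitrary, and the order $1/\sqrt n$ is best possible. Nothing is assumed about the size or shape of the classes. The same holds for independent vectors in $\mathbb R^n$ of length at most $\sqrt n$ with integer inner products. Consequently, under any product distribution, a communication protocol which estimates the distance within $o(\sqrt n)$ can be made exact with $o(n)$ more bits and an $o(1)$ loss in success probability. We also extend the Alon–Frankl density bound for disjoint pairs in exponentially large families to every distance and every intersection size.

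## 1. Introduction

Recognition by similarity replaces a pair of objects by one number, their distance. Aslanyan and Ryazanov [1] compare this kind of knowledge with the logic knowledge extracted from pairs of objects of different classes, and remark that distances may lose information about a learning set. Their estimates concern almost all Boolean functions, and classes built around Hamming spheres. Here we ask when the distance between two *arbitrary* classes is uninformative.

The framework is the following. Two classes are given by probability distributions on the $n$-cube. Objects $a,b$ are drawn from them independently, and $\rho(a,b)$ is their Hamming distance. For uniform distributions every value of $\rho$ has probability $O(1/\sqrt n)$. In general a value may be much more frequent, because $\rho$ may be constant on a large product set $A\times B$. We call such a set a *constant rectangle*. Our main result, Proposition 7, says that this is the only reason.

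> For every $\delta>0$ there is $C$ such that, for all $n$, all independent $a,b$ and all $k$, the inequality $\Pr(\rho(a,b)=k)\ge C/\sqrt n$ implies that $\rho\equiv k$ on a rectangle of measure at least $2^{-\delta n}$.

With attributes coded by $\pm1$ we have $\langle a,b\rangle=n-2\rho(a,b)$. We prove the result for every *admissible pair*: two independent, finitely valued random vectors in $\mathbb R^n$, of length at most $\sqrt n$, whose inner product is always an integer.

The closest earlier theorem is due to Rao and Yehudayoff [2], who strengthened a result of Chakrabarti and Regev [3]. It gives the bound $O(1/\sqrt n)$ for uniform distributions on sets $K_1,K_2\subseteq\{\pm1\}^n$ with $|K_1||K_2|\ge2^{(1+\varepsilon)n}$. This is a special case of our result. Indeed, for a constant rectangle the spans of $A-A$ and $B-B$ are orthogonal. An affine subspace of dimension $d$ contains at most $2^d$ vertices of the cube, so
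$$|A||B|\le 2^n. \tag{1}$$
For smaller classes, cardinality alone does not give anti-concentration, and a structural condition has to take its place.

Large constant rectangles were known under other hypotheses. Lovett [4] found them in Boolean matrices of low rank. Hunter, Milojević, Sudakov and Tomon [5] treated low rank matrices with small integer entries, and families with many disjoint pairs. In those settings their rectangles are much larger than ours. Ben-Sasson, Lovett and Ron-Zewi [6] derived an analogue modulo 2 from the polynomial Freiman–Ruzsa conjecture. Singer and Sudan [7] constructed point–hyperplane configurations with incidence density of order $1/\sqrt n$ and only exponentially small complete subconfigurations. Our result shows that this order is extremal among admissible pairs.

The proof divides each class into cells in which sums of independent objects grow as fast as the dimension permits. A Fourier argument then shows that two cells either have an inner product matrix of small rank or are anti-concentrated. Each proposition is stated after the argument that proves it.

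We write $e(x)=e^{2\pi ix}$ and $\hat\mu(\xi)=\sum_x\mu(x)e(\langle\xi,x\rangle)$. The $t$-fold convolution of $\mu$ is $\mu^{*t}$, and $P_W$ is the orthogonal projection onto $W$. The ball $\{|x|\le\sqrt n\}$ in $\mathbb R^n$ is denoted by $\mathbb B$. Entropy is measured in natural units unless bits are mentioned. In the arguments, $n$ is large in terms of all fixed parameters.

## 2. Structuring by Lattices

Lattices need not have full rank, and $\det\{0\}=1$. The dual $\Lambda^*$ is taken inside the span of $\Lambda$. For a primitive sublattice $\Lambda_0$, the quotient $\Lambda/\Lambda_0$ is identified with the projection of $\Lambda$ orthogonal to $\Lambda_0$. Call $\Lambda$ *$\lambda$-sparse* if each of its sublattices, of any rank $k$, has determinant at least $\lambda^k$.

We use three known results.

**(A)** Let a finite nonempty set $B$ have at least $|B|^3/K$ solutions of $b_1+b_2=b_3+b_4$, where $K\ge2$.

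- If $B\subseteq\mathbb F_p^d$, then some coset of a subspace of size at most $|B|$ contains at least $K^{-O_p(1)}|B|$ points of $B$.
- If $B\subseteq\mathbb Z^d$, then some affine subspace of dimension $O(\ln K)$ contains at least $K^{-O(1)}|B|$ points of $B$.

This is the Balog–Szemerédi–Gowers theorem [8] followed by the theorems of Gowers, Green, Manners and Tao, for $\mathbb F_p^d$ in [10] and for $\mathbb Z^d$ in [9].

**(B)** A 1-sparse lattice of rank $d$ and determinant 1 has covering radius $O(\sqrt d)$. Regev and Stephens-Davidowitz [11, Section 6] prove this up to a factor of the slicing constant, which is bounded by the theorem of Klartag and Lehec [12].

**(C)** If $f:\mathbb R^d\to\mathbb C$ is bounded, $\|f\|_1\le1$ and $q\ge2$, then
$$\int|\hat f|^q\le(e/q)^{d/2}\|f\|_\infty .$$
This follows from Beckner's inequality [13], $\|\hat f\|_q\le(q'^{1/q'}/q^{1/q})^{d/2}\|f\|_{q'}$ with $1/q+1/q'=1$, because $q'^{\,q/q'}\le e$ and $\|f\|_{q'}^q\le\|f\|_\infty$.

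First we transfer (A) to distributions, by the flattening argument of Bourgain and Gamburd [14]. Let $\nu$ be finitely supported, with $\|\nu^{*2^J}\|_2^2\ge e^{-h}$ and $h\ge1$. Put $\Delta=h/J+\ln(2h)$. The norms of the convolution powers decrease. Hence some $\sigma=\nu^{*2^i}$ with $i<J$ satisfies
$$\|\sigma*\sigma\|_2^2\ge e^{-h/J}\|\sigma\|_2^2,\qquad \|\sigma*\sigma\|_2^2\ge e^{-h}.$$

The quantity $\|f*f\|_2^{1/2}$ is a norm, being the $L^4$ norm of $\hat f$. The part of $\sigma$ consisting of atoms at most $e^{-h}/16$ has at most half the norm of $\sigma$. The other atoms form $O(h)$ dyadic levels. So for some level $B=\{\beta<\sigma\le2\beta\}$, the restriction $\sigma_B$ satisfies
$$\|\sigma_B*\sigma_B\|_2^2\ge\|\sigma\|_2^2/K,\qquad K=e^{O(\Delta)}.$$

The left side is at most $\sigma(B)^2\|\sigma_B\|_2^2$, and $\|\sigma_B\|_2^2\le4/|B|$. Therefore $\sigma(B)\ge K^{-1/2}$ and $|B|\le4Ke^h$. The number of additive quadruples in $B$ is at least
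$$\frac{\beta^2|B|}{K(2\beta)^4}\ge\frac{|B|^3}{16K}.$$
Now (A) gives a coset of $\sigma$-measure at least $e^{-O(\Delta)}$. Since $\sigma$ is an average of translates of $\nu$, some parallel coset has at least the same $\nu$-measure. We conclude:

**Proposition 1.** *Let $\nu$ be a finitely supported distribution with $\|\nu^{*2^J}\|_2^2\ge e^{-h}$, where $h,J\ge1$. Put $\Delta=h/J+\ln(2h)$.*

*(a) On $\mathbb F_p^d$, some coset of a subspace $H$ with $\ln|H|\le h+O_p(\Delta)$ has measure at least $e^{-O_p(\Delta)}$.*

*(b) On $\mathbb Z^d$, some affine subspace of dimension $O(\Delta)$ has measure at least $e^{-O(\Delta)}$.*

Next we recall the standard splitting of a lattice, as used in [11]. Given $\Lambda$ and $\lambda>0$, choose a sublattice $\Lambda_0$ minimizing $\det\Lambda_0/\lambda^{\operatorname{rank}\Lambda_0}$. It is primitive, and the minimum is at most 1. A sublattice $\Lambda'/\Lambda_0$ of the quotient has determinant $\det\Lambda'/\det\Lambda_0$. A primitive sublattice of $\Lambda_0^*$ has the form $(\Lambda_0/\Lambda')^*$, and its determinant is given by the same ratio. By minimality, $\Lambda/\Lambda_0$ is $\lambda$-sparse and $\Lambda_0^*$ is $\lambda^{-1}$-sparse.

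To count points, first take a lattice as in (B), a point $x$ in its span, and $s\ge1$. For $z$ in the Voronoi cell of a lattice point $y$ we have $|z-x|^2\le2|y-x|^2+O(d)$. These cells have volume 1, so
$$\sum_y e^{-|y-x|^2/s^2}\le e^{O(d)}\int e^{-|z-x|^2/(2s^2)}\,dz\le(Cs)^d .$$
The bound persists if the lattice is dilated by a factor at least 1, or if $x$ is outside its span.

In a general 1-sparse lattice, a nonzero sublattice minimizing $\det^{1/\operatorname{rank}}$ is such a dilate, and the quotient by it is 1-sparse. Summing over cosets and using induction on the rank, we get the same bound for all 1-sparse lattices. The choice $s=\max(1,R/\sqrt d)$ bounds the number of points in a ball of radius $R$. After scaling we have:

**Proposition 2.** *(a) For every $\lambda>0$, every lattice $\Lambda$ has a primitive sublattice $\Lambda_0$ with $\det\Lambda_0\le\lambda^{\operatorname{rank}\Lambda_0}$, such that $\Lambda/\Lambda_0$ is $\lambda$-sparse and $\Lambda_0^*$ is $\lambda^{-1}$-sparse.*

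*(b) Let $\Lambda$ be $\lambda$-sparse of rank $d\ge1$. For all $x$ and all $s\ge\lambda$,*
$$\sum_{y\in\Lambda}e^{-|y-x|^2/s^2}\le(Cs/\lambda)^d .$$
*A ball of radius $R$ contains at most $\bigl(C+CR/(\lambda\sqrt d)\bigr)^d$ points of $\Lambda$. The constant $C$ is absolute.*

In particular, for a 1-sparse lattice of rank at most $\gamma n$, where $0<\gamma\le1$, a ball of radius $2\sqrt n$ contains at most
$$\exp\bigl(O(n\gamma\ln(2/\gamma))\bigr) \tag{2}$$
lattice points.

We also need a small exponent when the rank is large. Let $\Lambda$ be $2^J$-sparse of rank at most $n$, and let $\nu$ be uniform on its points in a ball of radius $\sqrt n$. The support of $\nu^{*2^J}$ lies in a ball of radius $2^J\sqrt n$. It therefore has $e^{O(n)}$ points, with an absolute constant in the exponent. Thus $\|\nu^{*2^J}\|_2^2\ge e^{-O(n)}$.

By Proposition 1(b), a fraction at least $e^{-O(n/J)}$ of the points lies in an affine subspace of dimension $O(n/J)$. By (2), that subspace contains at most $e^{O(n\ln J/J)}$ of them. Taking $J$ large gives:

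**Proposition 3.** *For every $\varepsilon>0$ there is $M>1$ such that, for large $n$, an $M$-sparse lattice of rank at most $n$ has at most $e^{\varepsilon n}$ points in any ball of radius $\sqrt n$.*

## 3. Structuring a Class into Cells

Fix $M\ge1$ and $0<\eta<1$. Let $\Gamma\subset\mathbb R^n$ be an $M^{-1}$-sparse lattice, and consider any distribution on the points of a translate of $\Gamma$ lying in $\mathbb B$. We shall find a large part of it whose sums grow at the full rate.

Among affine subspaces spanned by points of the support, choose one maximizing its measure multiplied by $e^{-\eta\dim}$. Its measure is at least $e^{-\eta n}$. Let $\mu_0$ be the conditional distribution on it, and let $W$ be its direction space. Put $D=\dim W$ and $\Lambda_0=\Gamma\cap W$. By maximality,
$$\mu_0(F)\le e^{-\eta^2n}\quad\text{for every affine subspace }F\text{ with }\dim F\le D-\eta n. \tag{3}$$

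Let $M_1$ be given by Proposition 3 for $\varepsilon=\eta^2/3$. We claim:

$(*)$ If a translate of a sublattice $\Lambda\subseteq\Lambda_0$ has $\mu_0$-measure at least $e^{-\eta^2n/3}$, then $\Lambda$ has a primitive sublattice $\Lambda'$ of rank greater than $D-\eta n$ and determinant at most $M_1^n$.

To see this, take $\Lambda'$ from Proposition 2(a) with $\lambda=M_1$. By Proposition 3, the points of the translate lying in $\mathbb B$ fall into at most $e^{\eta^2n/3}$ translates of $\Lambda'$. One of these has measure at least $e^{-2\eta^2n/3}$. Now (3) gives the bound on the rank.

Assume for the moment that $D>6\eta n$, and put $r=D-3\eta n$. Choose a prime $p=p(\eta)$ so large that, with $v=p^2+p+1$,
$$\tfrac12(1-1/v)\,r\ln p-2n\ \ge\ (r/2-\eta n)\ln(p+1). \tag{4}$$
This is possible uniformly in $0\le r\le n$. Choose an integer $j$ with $p^{j\eta}>MM_1$, and then a sufficiently large integer $J$.

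We now pass repeatedly to sublattices, in the manner of Green, Manners and Tao [15]. Suppose that $\mu_i$ is supported on a translate of $\Lambda_i$. Translate it into $\Lambda_i$ and reduce it to $\Lambda_i/p\Lambda_i\cong\mathbb F_p^D$. Call $\mu_i$ *flat* if the reduced distribution $\nu$ satisfies $\|\nu^{*2^J}\|_2^2\le p^{-r}$.

If $\mu_i$ is not flat, apply Proposition 1(a) with $h=r\ln p$. Since $J$ is large, the resulting subspace has dimension at most $r+\eta n$. Its preimage $\Lambda_{i+1}$ satisfies
$$p\Lambda_i\subseteq\Lambda_{i+1}\subseteq\Lambda_i,\qquad[\Lambda_i:\Lambda_{i+1}]\ge p^{2\eta n}.$$
Moreover, some translate of $\Lambda_{i+1}$ has $\mu_i$-measure at least $e^{-\eta^2n/(3j)}$. Let $\mu_{i+1}$ be the conditional distribution on that translate.

Suppose that none of $\mu_0,\dots,\mu_{j-1}$ is flat. Apply $(*)$ to $\Lambda_j$, and let $V$ be the span of $\Lambda'$. The group $\Lambda_0/(\Lambda_j+\Lambda_0\cap V)$ has fewer than $\eta n$ generators and is annihilated by $p^j$. Hence
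$$[\Lambda_0\cap V:\Lambda']\ge p^{2j\eta n}/p^{j\eta n}=p^{j\eta n}.$$
Since $\det(\Lambda_0\cap V)\ge M^{-n}$, we get $M_1^n\ge p^{j\eta n}M^{-n}$. This contradicts the choice of $j$.

So some $\mu=\mu_i$ is flat. Write $\Lambda=\Lambda_i$. The distribution $\mu$ is the original one conditioned on a set of measure at least $e^{-2\eta n}$.

We next show that flatness forces growth. For this purpose translate $\mu$ into $\Lambda$. Let $E$ be a finite set with $\mu^{*t}(E)\ge e^{-n}$. Take $t$ independent samples from $\mu$ and condition on their sum lying in $E$.

The conditioned samples are exchangeable. Their joint law has density at most $e^n$ with respect to the product law. Consequently, for functions of disjoint groups of samples, the sum of the entropies exceeds the joint entropy by at most $n$. Let $H_s$ be the entropy of the sum of $s$ conditioned samples. Conditioning on the other $t-s$ samples gives
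$$\ln|E|\ge H_t\ge H_s-n\qquad(s\le t). \tag{5}$$

Let $s\ge2^J$ and $vs\le t$. Form $v$ sums $X_1,\dots,X_v$ over disjoint groups of $s$ samples, and index them by the points of the projective plane of order $p$. For each line $\ell$ put $Y_\ell=\sum_{i\in\ell}X_i$.

The incidence matrix $Z$ of the plane satisfies $ZZ^{T}=pI+\mathbf 1\mathbf 1^{T}$. It is therefore invertible over $\mathbb Q$, and $H(Y)=H(X)\ge vH_s-n$. Modulo $p$ the matrix $ZZ^T$ has rank 1. By Sylvester's inequality, $Z$ has rank at most $(v+1)/2$ modulo $p$.

Let $\bar Y_\ell$ be $Y_\ell$ modulo $p\Lambda$. All the $\bar Y_\ell$ have the same entropy $\bar h$, and at most $(v+1)/2$ of them determine the rest. Therefore
$$vH_s-n\le H(\bar Y)+\sum_\ell H(Y_\ell\mid\bar Y_\ell)\le\frac{v+1}2\,\bar h+v\bigl(H_{(p+1)s}-\bar h\bigr).$$
By flatness, the collision probability of $\bar Y_\ell$ is at most $e^{2n}p^{-r}$. Thus $\bar h\ge r\ln p-2n$. Together with (4) this gives
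$$H_{(p+1)s}\ge H_s+(r/2-\eta n)\ln(p+1).$$

Iterate from $s=2^J$ and apply (5). For all $t$ above a constant $t_0$ we obtain
$$\ln|E|\ge(r/2-\eta n)\ln\frac{t}{v2^J}-n\ge(D/2-3\eta n)\ln t .$$
If $D\le6\eta n$, the last bound is trivial and we take $\mu=\mu_0$. In both cases $(*)$ applies to $\Lambda_0$ itself. We have proved:

**Proposition 4.** *For $M\ge1$ and $0<\eta<1$ there are $M_1,t_0\ge2$ such that the following holds for large $n$. Let $\Gamma$ be $M^{-1}$-sparse. Every distribution on a translate of $\Gamma$ inside $\mathbb B$ has a set of measure at least $e^{-2\eta n}$ with the properties below. The set lies in a translate of a subspace $W$ spanned by vectors of $\Gamma$. With $D=\dim W$ and $\mu$ the conditional distribution on the set:*

*(i) $\Gamma\cap W$ has a sublattice of rank at least $D-\eta n$ and determinant at most $M_1^n$;*

*(ii) if $t\ge t_0$ and $\mu^{*t}(E)\ge e^{-n}$, then $|E|\ge t^{D/2-3\eta n}$.*

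Call such a set a *cell*. We now show that a cell has few large Fourier coefficients. Fix an integer $t\ge t_0$, let $n^{-1/2}\le\theta\le1/t$, and put
$$\Xi=\{\xi\in W:\ |\hat\mu(\xi)|\ge e^{-\theta^2n}\}.$$
Constants in $O(n)$ below do not depend on $t$ or $\theta$. On the cell, $P_W$ acts as a translation and does not increase lengths. We may therefore suppose that $\mu$ is supported in $W\cap\mathbb B$. For real $u$ define the complex measure
$$\mu_u(x)=\mu(x)\,e\bigl(u\sqrt{n-|x|^2}\bigr).$$

Let $\zeta\in W$ and $u\in\mathbb R$ have independent centered Gaussian coordinates of variance $\theta^2$. Then
$$\mathbb E\,\hat\mu_u(\xi+\zeta)=e^{-2\pi^2\theta^2n}\hat\mu(\xi).$$
For $\xi\in\Xi$, Jensen's inequality gives $\mathbb E|\hat\mu_u(\xi+\zeta)|^{1/\theta^2}\ge e^{-21n}$. The event $|\zeta|>10\theta\sqrt n$ has probability at most $2^{D/2}e^{-25n}$, and the density of $\zeta$ is at most $\theta^{-D}$. Hence
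$$\mathbb E_u\int_{|\zeta|\le10\theta\sqrt n}|\hat\mu_u(\xi+\zeta)|^{1/\theta^2}d\zeta\ \ge\ \theta^De^{-22n}\qquad(\xi\in\Xi). \tag{6}$$

For an upper bound, fix $u$ and $\xi_0\in W$. By (ii), the atoms of $\mu^{*t}$ exceeding $t^{-D/2+3\eta n}$ have total mass less than $e^{-n}$. Delete these points from $\mu_u^{*t}$ and call the result $\nu$. Since $|\mu_u^{*t}|\le\mu^{*t}$, we have $|\hat\mu_u|^t\le|\hat\nu|+e^{-n}$.

Let $f$ be the convolution of $\nu(x)e(\langle\xi_0,x\rangle)$ with the standard Gaussian density on $W$. Then $\|f\|_1\le1$ and $\hat f(\zeta)=\hat\nu(\xi_0+\zeta)e^{-2\pi^2|\zeta|^2}$. Proposition 2(b) gives
$$\|f\|_\infty\le t^{-D/2+3\eta n}e^{O(n)}.$$

Apply (C) with $q=1/(\theta^2t)$, which lies between $t$ and $n$. On the ball $|\zeta|\le13\theta\sqrt{tn}$ we have $e^{-2\pi^2q|\zeta|^2}\ge e^{-O(n)}$. So the integral of $|\hat\nu(\xi_0+\zeta)|^q$ over this ball is at most $\theta^Dt^{3\eta n}e^{O(n)}$.

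Furthermore, $|\hat\mu_u|^{1/\theta^2}\le2^q(|\hat\nu|^q+e^{-nq})$. The ball has volume at most $(\theta\sqrt t)^De^{O(n)}$, and $e^{-nq}\le t^{-D/2}$. Thus
$$\int_{|\zeta|\le13\theta\sqrt{tn}}|\hat\mu_u(\xi_0+\zeta)|^{1/\theta^2}d\zeta\ \le\ \theta^Dt^{3\eta n}e^{O(n)}. \tag{7}$$

Take a maximal set of points of $\Xi$ within $3\theta\sqrt{tn}$ of $\xi_0$ whose mutual distances exceed $20\theta\sqrt n$. The corresponding balls in (6) are disjoint and lie inside the ball in (7). Comparing the two estimates, we conclude:

**Proposition 5.** *For a cell, an integer $t\ge t_0$ and $n^{-1/2}\le\theta\le1/t$, the part of $\Xi$ in any ball of radius $3\theta\sqrt{tn}$ is covered by $t^{3\eta n}e^{O(n)}$ balls of radius $20\theta\sqrt n$. The constant in $O(n)$ depends only on $M$.*

## 4. Similarity on Pairs of Cells

For nonempty sets $A,B\subset\mathbb R^n$, let $r(A,B)$ be the rank of the inner product as a bilinear form on $\operatorname{span}(A-A)\times\operatorname{span}(B-B)$.

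Fix $0<\gamma<1$ and a full rank lattice $L\subset\mathbb R^n$. Let $a\in L\cap\mathbb B$ and $b\in L^*\cap\mathbb B$ be independent. Put $\eta=\gamma/20$, and take $M$ from Proposition 3 for $\varepsilon=\gamma/3$.

Apply Proposition 2(a) to $L$ with $\lambda=M$, obtaining $L_1$. Apply it to $L_1$ with $\lambda=1/M$, obtaining $L_0$. Then $L/L_1$ and $L_0^*$ are $M$-sparse. Both $\Gamma=L_1/L_0$ and $\Gamma^*\subseteq L_1^*$ are $M^{-1}$-sparse. Let $\pi$ be the projection onto the span of $\Gamma$. For $L=\mathbb Z^n$ this step changes nothing, since $\Gamma=\Gamma^*=\mathbb Z^n$.

Group the values of $a$ by their class modulo $L_1$. Group the values of $b$ by their projection onto the span of $L_0$, which belongs to $L_0^*$. By Proposition 3, each side has at most $e^{\gamma n/3}$ groups. For $a,a'$ in one group and $b,b'$ in one group,
$$\pi(a-a')\in\Gamma,\qquad\pi(b-b')\in\Gamma^*,\qquad\langle a-a',b-b'\rangle=\langle\pi(a-a'),\pi(b-b')\rangle. \tag{8}$$

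In each group, apply Proposition 4 to the projected distribution, remove the preimage of the resulting cell, and repeat on what remains. We call these preimages cells too. After $\lceil ne^{2\eta n}\rceil$ steps, at most a fraction $e^{-n}$ of the group's measure is left. Altogether each side has at most $2^{\gamma n}$ cells.

Consider cells $A,B$ with $r(A,B)>20\eta n$. Let $\mu,\mu'$ be their projected distributions. Let $W,W'$ be the subspaces from Proposition 4, and put $D'=\dim W'$.

First we show that the inner product on $W\times W'$ has many singular values bounded below. Take sublattices $\Lambda,\Lambda'$ as in Proposition 4(i). The form on $\Lambda\times\Lambda'$ is integral and has rank at least $18\eta n$. Its two kernels have determinant at least $M^{-n}$. The quotients by them therefore have determinant at most $(MM_1)^n$.

On these quotients the form has a nonzero integer determinant. So the product of its nonzero singular values, taken in orthonormal bases, is at least $(MM_1)^{-2n}$. Each singular value is at most 1. Hence at most $2\eta n$ of the nonzero ones are below
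$$\sigma=(MM_1)^{-1/\eta}.$$
Enlarging the two spaces does not decrease singular values. Thus $P_W:W'\to W$ has $k\ge16\eta n$ singular values which are at least $\sigma$.

Let $t\ge t_0$ be a large constant, and let $n^{-1/2}\le\theta\le1/t$. Put
$$\beta=\bigl|\mathbb E\bigl[e(\theta\langle a,b\rangle)\mid a\in A,\ b\in B\bigr]\bigr|.$$
Two applications of the Cauchy–Schwarz inequality, together with (8), give $\beta^4\le\mathbb E|\hat\mu'(\theta(x-x'))|^2$ for independent $x,x'\sim\mu$. By Jensen's inequality,
$$\beta^{8t}\le\mathbb E|\hat\mu'(\theta(x-x'))|^{4t}=\mathbb E|\hat\mu(\theta(S-S'))|^2,$$
where $S,S'$ are independent sums of $2t$ samples from $\mu'$.

Suppose that $\beta^{8t}\ge2e^{-2\theta^2n}$. Then for some fixed value $z$ of $S'$, the event $\theta P_W(S-z)\in\Xi$ has probability at least $e^{-2\theta^2n}\ge2e^{-n}$.

Write $S=S_1+S_2$, with $t$ summands in each part. Conditioned on this event, the summands $y_1,\dots,y_{2t}$ are exchangeable. Their conditional law therefore satisfies
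$$\mathbb E|S_1-S_2|^2=2t\bigl(\mathbb E|y_1|^2-\mathbb E\langle y_1,y_2\rangle\bigr)\le4tn .$$
So $|S_1-S_2|\le3\sqrt{tn}$ with conditional probability at least $1/2$.

Fixing a suitable value $y$ of $S_2$, we obtain a set $E$ in the support of $\mu'^{*t}$ such that
$$\mu'^{*t}(E)\ge e^{-n},\qquad E\subseteq\{x:|x-y|\le3\sqrt{tn}\},\qquad\theta P_W(E+y-z)\subseteq\Xi .$$
By Proposition 5, $E$ splits into $t^{3\eta n}e^{O(n)}$ parts in each of which all differences $w\in W'$ satisfy
$$|w|\le6\sqrt{tn},\qquad|P_Ww|\le40\sqrt n .$$

The component of such a $w$ in the top $k$ singular directions has length at most $40\sqrt n/\sigma$. Each part is therefore covered by $(1+80/\sigma)^k(1+12\sqrt t)^{D'-k}$ balls of radius $\sqrt{2n}$. By Proposition 2(b), each ball contains $e^{O(n)}$ points of $E$. Consequently
$$\ln|E|\le(D'/2-8\eta n+3\eta n)\ln t+O(n),$$
where the constant depends on $\gamma$ but not on $t$.

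Proposition 4(ii) gives $\ln|E|\ge(D'/2-3\eta n)\ln t$. These bounds are incompatible when $t=t(\gamma)$ is large. We have shown that
$$\beta\le2e^{-\theta^2n/(4t)}\qquad(n^{-1/2}\le\theta\le1/t).$$

Finally, the function $x\mapsto t\int_{-1/t}^{1/t}(1-t|\theta|)e(\theta x)\,d\theta$ is nonnegative and equals 1 at zero. So the conditional probability of any value of $\langle a,b\rangle$ is at most $2t\int_0^{1/t}\beta\,d\theta=O_\gamma(n^{-1/2})$. This gives the decomposition:

**Proposition 6.** *For $0<\gamma<1$ there is $C$ such that the following holds for large $n$ and every full rank lattice $L\subset\mathbb R^n$. Each distribution on $L\cap\mathbb B$, and each distribution on $L^*\cap\mathbb B$, has at most $2^{\gamma n}$ disjoint cells covering all but $e^{-n}$ of its measure. For independent $a,b$ with such distributions, and any of their cells $A,B$, either $r(A,B)\le\gamma n$ or*
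$$\max_k\Pr(\langle a,b\rangle=k\mid a\in A,\ b\in B)\le C/\sqrt n .$$
*The cells of one distribution do not depend on the other distribution. For $L=\mathbb Z^n$, equal distributions may be given equal cells.*

It remains to divide a pair of small rank into constant rectangles. We describe this as a deterministic communication protocol between a holder of $a$ and a holder of $b$. The output is determined by the transcript, and the inputs producing a given transcript form a rectangle.

An admissible pair can always be placed in dual lattices. Project $a$ onto the span of the values of $b$. Then project $b$ onto the span $U$ of the new values of $a$. Inner products are preserved, lengths do not increase, and both sets of values now span $U$. By integrality, the values of $a$ generate a lattice in $U$. Adding a full rank lattice of $U^\perp$ gives $L$, and $b\in L^*$.

The parties first announce their cells $A,B$. They give up if either input lies in no cell, or if $r(A,B)>\gamma n$.

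Otherwise fix $a_0\in A$ and $b_0\in B$, and put $V=\operatorname{span}(B-B)$. The vectors $P_V(a-a_0)$, $a\in A$, have integer inner products with $B-B$. They therefore generate a lattice $\Lambda$ of rank $r(A,B)$. Take $\Lambda_0$ from Proposition 2(a) with $\lambda=1$.

The first party announces the class of $P_V(a-a_0)$ in $\Lambda/\Lambda_0$. The second announces the projection of $b-b_0$ onto the span of $\Lambda_0$, which lies in $\Lambda_0^*$. Both lattices are 1-sparse. By (2), these messages need $O(n\gamma\ln(2/\gamma))$ bits.

Let $a_1\in A$ and $b_1\in B$ be fixed representatives of the two messages. Then $P_V(a-a_1)\in\Lambda_0$, while $b-b_1$ lies in $V$ and is orthogonal to $\Lambda_0$. Thus $\langle a-a_1,b-b_1\rangle=0$, that is,
$$\langle a,b\rangle=\langle a,b_1\rangle+\langle a_1,b\rangle-\langle a_1,b_1\rangle .$$
Another $O(\log n)$ bits now determine the exact value.

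Given $\delta>0$, choose $\gamma$ so that the whole protocol uses at most $\delta n/2$ bits. By Proposition 6, for each $k$ the probability of giving up while $\langle a,b\rangle=k$ is at most $C_0/\sqrt n$, with $C_0=C_0(\delta)$.

If the value $k$ has probability at least $(C_0+1)/\sqrt n$, then some transcript with output $k$ has probability at least $2^{-\delta n/2}/\sqrt n\ge2^{-\delta n}$. The finitely many small $n$ are covered by increasing the constant and giving up at once. We arrive at the main result.

**Proposition 7.** *For every $\delta>0$ there is $C$ such that, for every $n$ and every admissible pair $a,b$ in $\mathbb R^n$:*

*(a) Some deterministic protocol with at most $\delta n$ bits either outputs $\langle a,b\rangle$ exactly or gives up, and satisfies*
$$\Pr(\text{it gives up and }\langle a,b\rangle=k)\le C/\sqrt n\qquad\text{for every }k.$$

*(b) If $\Pr(\langle a,b\rangle=k)\ge C/\sqrt n$, then there are sets $A,B$ with*
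$$\Pr(a\in A)\Pr(b\in B)\ge2^{-\delta n},\qquad\langle x,y\rangle=k\quad\text{for all }x\in A,\ y\in B.$$

*In particular, both statements hold for the Hamming distance between independent objects with arbitrary distributions on the $n$-cube.*

The order $1/\sqrt n$ cannot be lowered, and $C$ must grow as $\delta\to0$. For $\delta\le1/2$, take $a,b$ uniform on a subcube of dimension $\lceil2\delta n\rceil$. Some distance has probability of order $1/\sqrt{\delta n}$. By (1), every constant rectangle has measure at most $2^{-2\delta n}$.

Proposition 7 covers other similarity measures as well. A sum $\sum_i s_i(a_i,b_i)$, with bounded integer terms over a fixed alphabet, is an inner product of integer vectors of dimension $O(n)$ and length $O(\sqrt n)$. Padding with zero coordinates makes the pair admissible. It also covers every integer matrix of rank at most $n$ with entries of absolute value at most $\sqrt n$, by the factorization through John's ellipsoid used in [4].

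## 5. Similarity on Arbitrary Classes

Suppose that a protocol produces a list of $w$ candidates for the distance. For example, it may estimate the distance within $(w-1)/2$. Conditioned on its transcript, $a$ and $b$ are still independent. Continue with the protocol of Proposition 7(a) for these conditional distributions. The probability that the list is correct but the continuation gives up is at most $Cw/\sqrt n$. Hence:

**Proposition 8.** *Let $a,b$ be independent objects in the $n$-cube. Suppose that a deterministic protocol with $c$ bits outputs a list of $w$ numbers which contains $\rho(a,b)$ with probability $P$. Then, for every $\delta>0$, some protocol with at most $c+\delta n$ bits never outputs a wrong value, and outputs the exact distance with probability at least $P-C(\delta)w/\sqrt n$.*

So under every product distribution, estimation within $o(\sqrt n)$ costs as much as exact computation, up to $o(n)$ bits and $o(1)$ in probability. For uniform distributions, (1) then gives a linear lower bound for estimation, of the kind proved in [3].

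Now return to learning sets. Suppose that every constant rectangle of the two classes has measure at most $2^{-\varepsilon n}$. Take $c\le\varepsilon n/2$ and $\delta=\varepsilon/4$ in Proposition 8. The exact protocol has at most $2^{3\varepsilon n/4}$ transcripts, so it answers with probability at most $2^{-\varepsilon n/4}$. Thus no protocol with $\varepsilon n/2$ bits guesses the distance with probability above $O_\varepsilon(n^{-1/2})$.

Draw $m$ objects independently from each class and form the $m\times m$ table of distances between the classes. Fix one entry, and condition on the $2m-2$ objects not involved in it. The other entries of its row and column can be announced with at most $2m\lceil\log_2(n+1)\rceil$ bits, and all remaining entries are known. The preceding bound therefore applies to any guess of this entry from the others. Conditional entropy is at least minus the logarithm of the best guessing probability, so the chain rule gives:

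**Proposition 9.** *Suppose that every constant rectangle of two classes has measure at most $2^{-\varepsilon n}$, and let $m\le\varepsilon n/(4\lceil\log_2(n+1)\rceil)$. In the table of distances between $m$ independent objects from each class, no entry can be guessed from all the others with probability above $C(\varepsilon)/\sqrt n$. The table has entropy at least $m^2\bigl(\frac12\log_2n-O_\varepsilon(1)\bigr)$ bits.*

Finally, consider distances inside one class. Let $q\ge1$ be an integer, and let $K\subseteq\{\pm1\}^n$ have at least $2^{(1/(q+1)+\varepsilon)n}$ elements. Apply Proposition 6 to the uniform distribution on $K$, with $L=\mathbb Z^n$ and $\gamma=\varepsilon/(4q)$.

Discard the cells with fewer than $2^{(1/(q+1)+\varepsilon/2)n}$ elements. Their total measure is at most $2^{-\varepsilon n/4}$. For each remaining cell $A_i$, the space $W_i=\operatorname{span}(A_i-A_i)$ has dimension at least $(1/(q+1)+\varepsilon/2)n$.

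Join two cells if $r(A_i,A_j)\le\gamma n$. There are no loops, since $r(A_i,A_i)=\dim W_i$. There is also no clique on $q+1$ cells. In such a clique, the spaces $W_i\cap\bigcap_{j\ne i}W_j^\perp$ would be mutually orthogonal, and each would have dimension at least $\dim W_i-q\gamma n>n/(q+1)$.

By the Motzkin–Straus theorem [16], two independent vertices, drawn from any one distribution on a graph without such a clique, are adjacent with probability at most $1-1/q$. On nonadjacent pairs of cells every distance has conditional probability $O(n^{-1/2})$. The same argument with $0/1$ vectors applies to intersection sizes. From here we obtain:

**Proposition 10.** *Let $q\ge1$ be an integer and $\varepsilon>0$. Let $a,b$ be independent and uniform in a set $K\subseteq\{0,1\}^n$ with $|K|\ge2^{(1/(q+1)+\varepsilon)n}$. For every set $T$ of integers,*
$$\Pr(\rho(a,b)\in T)\le1-\frac1q+C(q,\varepsilon)\frac{|T|}{\sqrt n}.$$
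*The same bound holds for the intersection size $|a\cap b|$ in place of $\rho(a,b)$.*

Both the density $1-1/q$ and the exponent $1/(q+1)$ are sharp. Take $q$ disjoint blocks of length $2\lfloor n/2q\rfloor$, and all words whose ones fill exactly half of one block. There are $2^{n/q-O(\log n)}$ such words. All pairs from different blocks are disjoint and have the same distance, and they form a fraction $1-1/q$ of the ordered pairs. The construction with $q+1$ blocks shows that the exponent cannot be lowered.

For disjoint pairs, the density $1-1/q$ is due to Alon and Frankl [17], with a smaller error term. Results for $q=1$ are in [2, 5]. Proposition 10 covers all $q$, all distances and all intersection sizes.

## Conclusion

The Hamming distance between two arbitrary classes has the following structure. After each class is divided into $2^{\delta n}$ cells, apart from a set of exponentially small measure, the distance on a pair of cells either can be computed exactly from $\delta n$ further bits or takes every value with probability $O_\delta(n^{-1/2})$. Propositions 8–10 apply this to distance estimation, to the information in a learning set, and to repeated distances within a class.

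Two questions remain. The proof gives a very large constant $C(\delta)$, and its true growth is not determined here. We also do not know whether Proposition 7(b) holds without the bound on lengths, which would extend it to all rational point–hyperplane configurations in the setting of [7].
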